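# Non-convex Robust Classification with Ellipsoids in Nearly Quadratic Time after Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust classification model (RCM) of Takeda, Mitsugi and Kanamori is a convex problem when its two uncertainty sets are disjoint and a non-convex one when they overlap. For two overlapping ellipsoids in $\mathbb R^d$, the best published global algorithm known to us takes $O(d^6)$ time. We show that the two cases can be solved at the same, much lower, cost. The covariance matrices are preprocessed once, in matrix multiplication time. RCM can then be solved globally in time $d^{2+\beta}$, for any fixed $\beta>0$, for arbitrary class means, radii and bounded-rank changes of the covariances. The algorithm is randomized. The bounds count bit operations up to polylogarithmic factors in the dimension and the accuracy, and they involve no condition number. Under the online matrix-vector conjecture, the exponent 2 is optimal even in the convex case.

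## 1. Introduction

Takeda et al. (2012) expressed several binary classifiers in the form

$$\max_{\|w\|=1}\ \min_{x_+\in\mathcal U_+,\ x_-\in\mathcal U_-}(x_+-x_-)^\top w, \tag{1}$$

where $\mathcal U_\pm\subset\mathbb R^d$ are convex uncertainty sets. Their Theorem 2.2 divides this model into two cases. Let $\mathcal U=\{x_+-x_-\mid x_\pm\in\mathcal U_\pm\}$. If $0\notin\mathcal U$, then (1) is the convex problem of finding the point of $\mathcal U$ nearest to the origin. If $0\in\operatorname{int}\mathcal U$, it is the non-convex problem of finding the nearest point of the closure of the complement of $\mathcal U$. For ellipsoids, the second case gives their extensions of the minimax probability machine (MPM) and of Fisher discriminant analysis (FDA). They treated it by local search.

Iwata et al. (2015) later solved the non-convex case for two ellipsoids in $O(d^6)$ operations, using a two-parameter eigenvalue problem. Sakaue et al. (2016) extended that approach to problems with two quadratic constraints. Polynomial bit complexity follows from general results on a fixed number of quadrics (Barvinok, 1993; Grigoriev & Pasechnik, 2005; Bienstock, 2016). In learning, however, (1) is solved many times, because the radii have to be tuned and samples are added or held out. Each of these methods starts again from the beginning.

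Our first contribution is a factorization of the problem that can be reused. It depends only on the two covariance matrices. With it, each further instance is solved globally at nearly the cost of a matrix-vector product, whether the ellipsoids overlap or not. A matching conditional lower bound holds for disjoint ellipsoids. In this sense the two cases of Theorem 2.2 of Takeda et al. have the same complexity for ellipsoids.

Our second contribution is the structural result behind the algorithm. For a symmetric pencil $S(t)$ of order $n$, we construct about $K^2$ subspaces of dimension $n/K$. After a few vectors are added to each, they approximately contain the solutions of $(S(t)-\mu)w=f$ for all $t$ and all $\mu$ below, or low in, the spectrum. Only the added vectors depend on $f$.

Several ideas come from earlier work. Projecting a parametric eigenproblem onto precomputed subspaces is a standard practice (Sirković & Kressner, 2016; Kangal et al., 2018; Manucci et al., 2024). What we add is a worst-case bound on the number and dimension of the subspaces. The bound is modeled on cuttings of line arrangements (Chazelle, 1993). Its proof uses the polynomial method of Guth and Katz (2015), in the algorithmic form of Agarwal et al. (2013).

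Section 2 states the main theorem and proves the lower bound. Section 3 gives consequences for classifiers. Section 4 constructs the subspaces, and Section 5 uses them to solve RCM. Section 6 concludes.

## 2. Robust Classification with Ellipsoids

### 2.1. Problem Settings

Let $\mathcal U_\pm=\{\bar x_\pm+A_\pm^{1/2}u\mid\|u\|\le1\}$ with $A_\pm\succeq0$, and put $c=\bar x_+-\bar x_-$. Then (1) becomes

$$\max_{\|w\|=1} g(w),\qquad g(w)=c^\top w-\sqrt{w^\top A_+w}-\sqrt{w^\top A_-w}. \tag{2}$$

For $0<\epsilon\le1/2$, an *$\epsilon$-solution* consists of a number within $\epsilon$ of the optimal value and a vector whose normalization $w$ is optimal up to $\epsilon$. If $0\in\operatorname{int}\mathcal U$, the point $g(w)w$ lies on a supporting hyperplane of $\mathcal U$. It therefore solves the non-convex nearest point problem up to $\epsilon$.

Fix a *base pair* $\Sigma_\pm\succeq0$ of order $d$. A *query of rank $k$*, where $1\le k\le d$, is an instance of (2) given by $c$ and by

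$$A_\pm=a_\pm\Sigma_\pm+UM_\pm U^\top\succeq0, \tag{3}$$

with $a_\pm\in[0,1]$, $U\in\mathbb R^{d\times k}$ and symmetric $M_\pm$. We scale the data so that $c,\Sigma_\pm,A_\pm,U,M_\pm$ have norm at most 1. Matrix norms are spectral. Only $O(\log(d/\epsilon))$ bits of each entry will be read.

Let $\omega\in(2,3]$ be any fixed number larger than the exponent of matrix multiplication. One may take $\omega=2.372$ (Alman et al., 2025), and a recent preprint gives every $\omega>9/4$ (OpenAI, 2026). Time means bit operations. The notation $\widetilde O$ hides a power of $\log(d/\epsilon)$, which may depend on $\omega$ and on the constant $\beta$ below.

### 2.2. Complexity of RCM

**Theorem 2.1.** *Fix $\beta\in(0,1]$. Given $\Sigma_\pm$ and $\epsilon$, a randomized algorithm builds a data structure in time $\widetilde O(d^\omega)$. With probability at least $1-\epsilon$, the structure has the following property. For every query of rank $k$, an $\epsilon$-solution is found in time*

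$$\widetilde O\big(d^{2+\beta}k^{\omega-2}\big),$$

*with probability at least $1-\epsilon$ over the random bits used for that query.*

The proof occupies Sections 4 and 5. The ellipsoids may be in any position, and the queries may be chosen adaptively.

The exponent 2 is unlikely to be improvable. Henzinger et al. (2015) showed that their online matrix-vector (OMv) conjecture has the following consequence. No algorithm can preprocess $X\in\{0,1\}^{n\times n}$ in polynomial time and then decide whether $u^\top Xv>0$ for $n$ online pairs $u,v\in\{0,1\}^n$, with error probability at most $1/3$, in total time $O(n^{3-\beta})$ for some $\beta>0$.

**Proposition 2.2.** *Under the OMv conjecture, the query time in Theorem 2.1 cannot be replaced by $\widetilde O(d^{2-\beta})$. This holds even with polynomial preprocessing time, $U=0$ and disjoint ellipsoids.*

*Proof.* Let $d=2n$, $\kappa=1/(32n^3)$ and $\epsilon=\kappa/(8n^2)$. For $(u,v)\ne0$, take

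$$\Sigma_\pm=\frac12\begin{pmatrix}\mathbf I&X/n\\X^\top/n&\mathbf I\end{pmatrix},\qquad a_\pm=\kappa^2,\qquad c=\frac{(u,v)}{2n}.$$

Put $\hat c=c/\|c\|$. Since $g(\hat c)\ge1/(2n)-2\kappa>0$, the ellipsoids are disjoint. For a unit vector $w$ with $r=\|w-\hat c\|$,

$$g(w)-g(\hat c)\le-\|c\|r^2/2+2\kappa r\le2\kappa^2/\|c\|\le\epsilon.$$

If $u^\top Xv=0$, then $g(\hat c)=\|c\|-\sqrt2\kappa$. Otherwise $\hat c^\top\Sigma_\pm\hat c\ge\frac12+\frac1{2n^2}$, so $g(\hat c)\le\|c\|-\sqrt2\kappa-4\epsilon$. The value in an $\epsilon$-solution distinguishes these cases. □

## 3. Consequences for Existing Classifiers

MPM, its margin maximizing version and its non-convex extension are the instances $A_\pm=\kappa_\pm^2\Sigma_\pm$ of (2), where $\Sigma_\pm$ are the class covariances. The corresponding versions of FDA have $A_-=0$. Table 1 compares the costs.

*Table 1. Global solution of (2) for overlapping ellipsoids.*

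| Task | Iwata et al. (2015) | This paper |
|---|---|---|
| First instance | $O(d^6)$ | $\widetilde O(d^\omega)$ |
| New means or radii | $O(d^6)$ | $\widetilde O(d^{2+\beta})$ |
| Rank-$k$ change of the covariances | $O(d^6)$ | $\widetilde O(d^{2+\beta}k^{\omega-2})$ |

The earlier bound is for an exact solution and assumes exact arithmetic and eigenvalue computations. Ours is for an $\epsilon$-solution in the bit model.

**Corollary 3.1.** *Suppose that the number $m$ of samples, their norms and the radii $\kappa_\pm$ are at most $(d/\epsilon)^{O(1)}$. For the extended MPM:*

1. *$\epsilon$-solutions of all $m$ leave-one-out problems can be found in time $\widetilde O(d^\omega+md^{2+\beta})$.*
2. *If samples arrive one at a time, then after the initial preprocessing an $\epsilon$-solution can be maintained in amortized time $\widetilde O(d^{2+(\omega-2)^2/(\omega-1)+\beta})$ per sample.*

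*Proof.* Take the second moment matrices of the classes as the base pair. After $k$ samples are inserted or deleted, each covariance is a multiple of its base matrix plus a matrix of rank at most $k+1$. After rescaling, this is a query of rank $O(k)$. The first claim is the case $k=1$. For the second, rebuild the structure after every $k=\lceil d^{(\omega-2)/(\omega-1)}\rceil$ samples. Running with $\epsilon/(2m+2)$ in place of $\epsilon$ bounds the total failure probability by $\epsilon$. □

With $\omega=2.372$ and small $\beta$, the second exponent is below $2.11$.

## 4. Subspace Covers for a Matrix Pencil

From now on, let

$$L=\lceil C_0\log(2d/\epsilon)\rceil,\qquad\delta=2^{-L},\qquad\tau=\delta^{11},\qquad\ell=187L,$$

where $C_0$ is a sufficiently large constant. Thus $2^{-\ell}=\tau^{17}$. We freely use that $L$ is large. A scalar added to a matrix stands for a multiple of the identity.

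For symmetric $\Sigma_\pm$ of order $n$ and a diagonal matrix $E$, put

$$S(t)=(1-t)\Sigma_++t\Sigma_-+E.$$

For real $t$, its eigenvalues are $\lambda_1(t)\le\dots\le\lambda_n(t)$.

**Theorem 4.1.** *Let $\|\Sigma_\pm\|\le2$, $K\ge2$ and $KL^6\le n\le d$. In time $n^\omega(KL)^{O(1)}$, and with probability at least $1-2\delta$, one can compute*

- *a diagonal matrix $E$ with $\|E\|\le\delta$,*
- *a partition of $[0,1]$ into at most $K^2L^{16}$ intervals,*
- *for each interval $I$, a subspace $V_I\subset\mathbb R^n$ with $\dim V_I\le n/K$, and $O(L^4)$ real matrices $T_{I,j}$ of norm at most $\tau^{-3}$,*

*with the following property. Let $t\in I$, $\|w\|\le1$ and $\mu\le\lambda_q(t)$, where $q=\lfloor n/(KL^3)\rfloor$. Put $f=(S(t)-\mu)w$. Then every real unit vector $x\perp V_I$ satisfies*

$$|x^\top w|\le\delta^2(1+\|f\|)+L^2\max_j|x^\top T_{I,j}f|. \tag{4}$$

We describe exact objects first and treat rounding in Section 4.4. Put $J=\lfloor n/(11\ell^2K)\rfloor$. Then $J=\Omega(L^4)$, $4J\le n$ and $q\le J/2$.

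### 4.1. Preliminaries

Choose the diagonal entries of $E$ independently and uniformly from $\{0,\tau,\dots,\delta-\tau\}$. The next lemma is an elementary estimate of the type due to Minami (1996).

**Lemma 4.2.** *With probability at least $1-\delta$, we have $\lambda_{j+2}(t)-\lambda_j(t)>\tau$ for all $j$ and all $t\in[0,1]$.*

*Proof.* Suppose the conclusion fails. Then at one of the $O(\tau^{-2})$ points $(t,z)$ of the $\tau$-grid in $[0,1]\times[-3,3]$, the matrix $X=S(t)-z$ has three eigenvalues in $[-3\tau,3\tau]$. In the matrix of their eigenvectors, select a triple $\Theta$ of rows with the largest determinant in modulus. By Cramer's rule, the span of these eigenvectors has a basis $Y\in\mathbb R^{n\times3}$ with $Y_\Theta=\mathbf I$ and entries of modulus at most 1. Hence

$$Y_\Theta=\mathbf I,\qquad\|Y\|\le\sqrt{3n},\qquad\|XY\|\le3\tau\sqrt{3n}.$$

Fix $t,z,\Theta$ and the entries of $E$ outside $\Theta$. Suppose that two choices of the remaining entries give pairs $(X,Y)$ and $(X',Y')$ with these properties. The difference of the two choices is the diagonal matrix $Y'^\top(X-X')Y$, whose norm is at most $18n\tau$. So the conditional probability is at most $(19n\tau/\delta)^3$. Summing over $t,z,\Theta$ gives $O(n^6\tau/\delta^3)\le\delta$. □

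We assume this event below. Next we approximate the sign function by the classical trapezoidal rule (Stenger, 1993). Define

$$\mathcal Z=\{\pm\mathrm i e^{j/L}\mid j\in\mathbb Z,\ \tau^3\le e^{j/L}\le\tau^{-3}\},\qquad\sigma(\lambda)=\frac1{\pi L}\sum_{\zeta\in\mathcal Z}\frac{|\zeta|}{\lambda-\zeta}.$$

Then $|\mathcal Z|=O(L^2)$. On the real line, $\sigma$ is odd and has the sign of its argument, and

$$|\sigma|\le1+\tau,\qquad|\sigma(\lambda)-1|\le\tau\quad(\tau\le\lambda\le1/\tau). \tag{5}$$

Indeed, for $\lambda>0$, Poisson summation shows that the sum over all $j\in\mathbb Z$ is

$$\frac1{\pi L}\sum_j\operatorname{sech}(j/L-\ln\lambda)=1+2\sum_{r\ge1}\operatorname{sech}(\pi^2rL)\cos(2\pi rL\ln\lambda).$$

This is within $\tau/2$ of 1. The omitted terms are positive, and they total at most $2\tau^2$ when $\tau\le\lambda\le1/\tau$.

We also use Markov's inequality. A polynomial $p$ of degree less than $\ell$ on an interval of length $a$ satisfies $\max\|p'\|\le(2\ell^2/a)\max\|p\|$. Consequently, $\max\|p\|$ is at most twice the maximum over $2\ell^2+1$ equally spaced nodes. Both statements extend to vector-valued polynomials by applying linear functionals.

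### 4.2. Subspaces from Level Curves

Let $I\subset[0,1]$ have midpoint $t_0$, and suppose that $\rho=4\ell^2|I|\le1$. The *disc of $I$* is $\{t\in\mathbb C:|t-t_0|<2\rho\}$. A *level curve* for $I$ is a holomorphic function $\gamma$ on this disc that is real for real $t$, is bounded by an absolute constant for $|t-t_0|\le\rho$, and satisfies

$$\lambda_{2J}(t_0)-\tau\le\gamma(t_0)\le\lambda_{3J}(t_0)+\tau. \tag{6}$$

For such a curve, set

$$H(s)=S(t_0+\rho s)-\gamma(t_0+\rho s),\qquad R_\zeta(s)=(H(s)-\zeta)^{-1}.$$

Then $\|H(s)\|=O(1)$ for $|s|\le1$, and $\|R_\zeta(s)\|\le\tau^{-3}$ for real $s$. The interval $I$ corresponds to $|s|\le1/(8\ell^2)$.

Let $R_{\zeta,j}$ be the Taylor coefficients of $R_\zeta$ at $0$, and define

$$G=\sum_{\zeta\in\mathcal Z}\sum_{j<\ell}R_{\zeta,j}^*R_{\zeta,j}.$$

This matrix is real because $\mathcal Z$ is closed under conjugation. Let $W$ be its spectral subspace above a threshold chosen in $[\tau^{-9},2\tau^{-9}]$. We call $\gamma$ *good* if $\dim W\le J/2$.

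**Lemma 4.3.** *A good level curve for $I$ yields $V_I$ and $T_{I,j}$ as in Theorem 4.1.*

*Proof.* We first approximate the resolvents on $W^\perp$. Let $x\perp W$ be a real unit vector, and put $p_\zeta(s)=\sum_{j<\ell}s^jR_{\zeta,j}x$. By Cauchy–Schwarz, $\|p_\zeta\|\le\tau^{-5}$ on the unit disc. The function $(H-\zeta)p_\zeta-x$ is bounded there by $\tau^{-9}$ and vanishes to order $\ell$ at $0$. By the Schwarz lemma, its norm is at most $2^{-\ell}\tau^{-9}=\tau^8$ for $|s|\le1/2$. Hence

$$\|R_\zeta(s)x-p_\zeta(s)\|\le\tau^5\qquad(-1/2\le s\le1/2). \tag{7}$$

In particular, on this interval $\sigma(H(s))x$ is within $\tau$ of a polynomial of degree less than $\ell$.

Next we locate $\gamma$ in the spectrum. By (5) and Markov's inequality,

$$|x^\top\sigma(H(s))x-x^\top\sigma(H(0))x|\le\tfrac12+2\tau\quad\text{on }I. \tag{8}$$

By (6) and Lemma 4.2, $H(0)$ has at least $J$ eigenvalues $\le-\tau$ and at least $n-4J+1$ eigenvalues $\ge\tau$. Intersect the two corresponding spectral subspaces with $W^\perp$. Each loses at most $J/2$ dimensions. By (5) and (8), throughout $I$ the form $\sigma(H(s))$ is negative definite on the first intersection and positive definite on the second. Since $\sigma$ preserves signs,

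$$\lambda_q(t)<\gamma(t)\qquad(t\in I), \tag{9}$$

and $H(s)$ has fewer than $9J/2$ non-positive eigenvalues. By Lemma 4.2, it has at most $5J$ eigenvalues below $\tau$.

We now define the output. Let $s_i$ be $2\ell^2+1$ equally spaced nodes on $I$, and let $\Pi$ be the projector onto $W^\perp$. Let $V'$ be the spectral subspace of

$$\sum_i\Pi\,\big(1-\sigma(H(s_i))\big)^2\,\Pi$$

above a threshold in $[\tau,2\tau]$. This form is at most $(2\ell^2+1)\tau^2<\tau$ on a subspace of codimension at most $5J(2\ell^2+1)$. Therefore $V_I=W\oplus V'$ has dimension at most $11\ell^2J\le n/K$. The matrices $T_{I,j}$ are the real and imaginary parts of the $R_\zeta(s_i)$.

It remains to prove (4). Write $t=t_0+\rho s$ and $\mu'=\mu-\gamma(t)$. Then $\mu'<0$ by (9), and $(H(s)-\mu')w=f$ gives $R_\zeta w=(w-R_\zeta f)/(\mu'-\zeta)$. Summing over $\zeta$, we obtain

$$(1-\sigma(\mu'))\,x^\top w=x^\top\big(1-\sigma(H(s))\big)w-\frac1{\pi L}\sum_\zeta\frac{|\zeta|}{\mu'-\zeta}\,x^\top R_\zeta(s)f.$$

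Here $1-\sigma(\mu')\ge1$ and $|\zeta|\le|\mu'-\zeta|$. For a unit vector $x\perp V_I$, we have $\|(1-\sigma(H(s_i)))x\|\le\sqrt{2\tau}$ at every node. Since $R_\zeta^\top=R_\zeta$, the approximation (7) lets us pass from the nodes to all of $I$:

$$\|(1-\sigma(H(s)))x\|\le2\sqrt{2\tau}+3\tau,\qquad|x^\top R_\zeta(s)f|\le3\max_j|x^\top T_{I,j}f|+3\tau^5\|f\|.$$

As $|\mathcal Z|/L=O(L)$, this proves (4). □

To bound $\dim W$, we introduce

$$\Psi_\zeta(t,z)=\ln\det\big((S(t)-z-\zeta)^*(S(t)-z-\zeta)+\tau^8\big).$$

For any holomorphic matrix function $B$ of one variable, $\ln\det(B^*B+\tau^8)$ is subharmonic. Indeed, by the Cauchy–Binet formula it is the logarithm of a sum of squared moduli of holomorphic functions. Let $\nu_\zeta$ be the Riesz mass of $u_\zeta(t)=\Psi_\zeta(t,\gamma(t))$ in $|t-t_0|<\rho$, that is, the integral of its Laplacian divided by $2\pi$.

**Lemma 4.4.** *Every level curve satisfies $\dim W=O\big(L^3+L^2\sum_\zeta\nu_\zeta\big)$.*

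*Proof.* Fix $\zeta$, write $B(s)=H(s)-\zeta=\sum_jB_js^j$, and regard $u_\zeta$ as a function of $s$. For $|s|\le\tau^4$ we have $\|H(s)-H(0)\|=O(\tau^4)$, so $\|R_\zeta(s)\|\le2\tau^{-3}$. On this small disc, $\ln|\det B|^2$ is harmonic, and $u_\zeta$ exceeds it by at most $4n\tau^2\le1$. Jensen's formula between the radii $\tau^4$ and $1$ now bounds the mean $\bar u$ of $u_\zeta$ on $|s|=1$:

$$\bar u\le\ln|\det B_0|^2+1+4\nu_\zeta\ln(1/\tau). \tag{10}$$

We combine this with a determinant inequality of Szegő type. Define the $\ell\times\ell$ matrix $\Lambda_v$ by $\Lambda_ve_j=e_{j+1}$ for $j<\ell$ and $\Lambda_ve_\ell=ve_1$. The function $\mathcal B(v)=\sum_j\Lambda_v^j\otimes B_j$ is holomorphic for $|v|<2$. For $|v|=1$, it is unitarily similar to $\bigoplus_{s^\ell=v}B(s)$. Subharmonicity in $v$ gives

$$\ln\det(\mathcal B(0)^*\mathcal B(0)+\tau^8)\le\ell\bar u.$$

Also $\det\mathcal B(0)=(\det B_0)^\ell$, because $\mathcal B(0)$ is block triangular. By (10), the singular values $\varsigma_i$ of $\mathcal B(0)^{-1}$ satisfy

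$$\sum_i\ln(1+\tau^8\varsigma_i^2)\le\ell\big(1+4\nu_\zeta\ln(1/\tau)\big).$$

So only $O(L+L^2\nu_\zeta)$ of them exceed $\tau^{-4}$. The same holds for the first block column of $\mathcal B(0)^{-1}$, which consists of $R_{\zeta,0},\dots,R_{\zeta,\ell-1}$. Summing over $\zeta$, the form $G$ is at most $|\mathcal Z|\tau^{-8}<\tau^{-9}$ on a subspace of the asserted codimension. □

### 4.3. Finding Good Level Curves

Let $D=\lceil C_1L^4n/J\rceil=O(KL^6)$, where $C_1$ is a large absolute constant, and let $N=D(D+3)/2$. The bivariate polynomials of degree at most $D$ form a space of dimension $N+1$.

**Lemma 4.5.** *Given $256N$ intervals with disjoint discs, one can find a good level curve for at least one of them.*

*Proof.* Let $t_1<t_2<\cdots$ be the midpoints. Compute rational *windows* $[z_i^-,z_i^+]$ that contain $[\lambda_{2J}(t_i),\lambda_{3J}(t_i)]$ and extend it by at most $\tau$ at each end. Divide the points $(t_i,z_i^-)$ into $N$ consecutive groups of 256. Call a group *balanced* for a polynomial $P$ if $P\ge0$ at 32 or more of its points and $P\le0$ at 32 or more.

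*Step 1: a polynomial that balances many groups.* We follow Agarwal et al. (2013). Let $v_i\in\mathbb Q^{N+1}$ list the monomials of degree at most $D$ at the $i$th point, and put $v_i(\theta)=v_i+\theta(1,i,\dots,i^N)$. The determinant of any $N+1$ of these vectors is a polynomial in $\theta$ with a Vandermonde leading coefficient. It therefore has a fixed nonzero sign for small $\theta>0$.

Choose a random index $i_r$ from each group. Consider the linear form

$$v\mapsto\det\big(v_{i_1}(\theta),\dots,v_{i_N}(\theta),v\big).$$

Its lowest nonzero coefficient in $\theta$ defines a polynomial $P\ne0$ of degree at most $D$. A strict sign of the form at $v_i(\theta)$ gives the corresponding weak sign of $P(t_i,z_i^-)$.

Fix the choices outside one group. By antisymmetry of the determinant, the signs define a tournament on that group. A tournament has at most 63 vertices of outdegree below 32, and likewise for indegree. So each group is balanced with probability at least $1/2$. With probability at least $1/3$, at least $N/4$ groups are balanced. We repeat the choice until this happens.

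*Step 2: many windows contain a root.* Call $i$ a *hit* if $P(t_i,\cdot)$ vanishes somewhere in the $i$th window. In a balanced group with fewer than 32 hits, $P$ is positive on one whole window and negative on another.

Add a small constant to $P$, obtaining $\tilde P$, so that these signs persist and

$$\det\tilde P(t,S(t))=\prod_j\tilde P(t,\lambda_j(t))$$

is not identically zero. This is a polynomial in $t$ of degree at most $nD$. Each factor with $2J\le j\le3J$ vanishes between the two windows. The factors are Lipschitz, so the product has at least $J$ zeros there, counted with multiplicity. Hence there are at most $nD/J\le N/8$ such groups. The other balanced groups give at least $4N$ hits.

*Step 3: many roots extend to level curves.* Let $P_0$ be the square-free part of $P$, with the factor $z^2+1$ removed if it is present. It has the same real zeros as $P$. It depends on $z$, since there are more than $D$ hits. The polynomial

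$$\Delta(t)=\operatorname{Res}_z(P_0,\partial_zP_0)\,P_0(t,\mathrm i)\,P_0(t,-\mathrm i)$$

is nonzero and has degree at most $D^2+D\le2N$. It is divisible by the leading coefficient $a(t)$ of $P_0$ in $z$. Thus at least $2N\ge D^2$ hits have a disc free of zeros of $\Delta$. We call them *clean*.

On a clean disc, all roots of $P_0(t,\cdot)$ are simple and holomorphic in $t$. Choose a branch $\gamma$ through a root in the window. It is real for real $t$, satisfies (6), has $|\gamma(t_i)|\le4$ and omits the values $\pm\mathrm i$. Schottky's theorem bounds it by an absolute constant on the disc of half the radius. So $\gamma$ is a level curve.

*Step 4: one of these curves is good.* Away from the zeros of $\Delta$, the function

$$\Phi_\zeta(t)=2n\ln|a(t)|+\sum_{z:\,P_0(t,z)=0}\Psi_\zeta(t,z)$$

is subharmonic. With constants independent of $t$ and $z$, we have

$$\Psi_\zeta(t,z)\le2n\ln(1+|t|)+2n\ln\max(1,|z|)+\text{const},$$

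and Landau's inequality for the roots of a polynomial gives

$$|a(t)|\prod_{z:\,P_0(t,z)=0}\max(1,|z|)\le\text{const}\cdot(1+|t|)^D.$$

Therefore $\Phi_\zeta(t)\le4nD\ln(1+|t|)+\text{const}$. It follows that $\Phi_\zeta$ extends subharmonically to $\mathbb C$, with total Riesz mass at most $4nD$.

On each clean disc, $\Phi_\zeta-u_\zeta$ is subharmonic. The discs are disjoint, so one of them has $\sum_\zeta\nu_\zeta\le4n|\mathcal Z|/D$. For this disc, Lemma 4.4 gives

$$\dim W=O(L^3+L^4n/D)\le J/2.$$

We find it by computing $W$ for every clean hit. □

### 4.4. Construction of the Cover

*Proof of Theorem 4.1.* Put $N_0=16\ell^2\cdot256N=O(K^2L^{14})$. Start with $4\ell^2$ equal intervals, all *active*, so that $\rho=1$.

While at least $N_0$ intervals are active, select every $16\ell^2$-th one from left to right. The selected intervals have disjoint discs. Apply Lemma 4.5 to $256N$ of them, and retire the interval that receives a good curve. When fewer than $N_0$ remain, bisect all active intervals and continue.

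After $44L$ bisections, $\rho=\tau^4$. Give each remaining interval a constant curve satisfying (6). Then $\|R_\zeta(s)\|\le2\tau^{-3}$ on the whole unit disc. Parseval's identity gives $G\preceq4|\mathcal Z|\tau^{-6}$, so $W=0$ and the curve is good.

At most $2N_0$ intervals occur at each scale. The total is $O(K^2L^{15})\le K^2L^{16}$, and Lemma 4.3 applies to each.

We finally account for time and precision. The scalar tasks are to compute $P$, $P_0$ and $\Delta$, to locate roots, and to approximate values and Taylor coefficients of the branches. They involve polynomials in at most two variables, of degree and bit size $(KL)^{O(1)}$. They take time $(KL)^{O(1)}$ by standard algorithms (Basu et al., 2006).

The matrix tasks are $(KL)^{O(1)}$ products, inversions and Hermitian eigendecompositions. A Hermitian matrix can be diagonalized by a nearly unitary matrix, with relative backward error $2^{-b}$, in time $n^\omega(b\log n)^{O(1)}$ and with high probability (Shah, 2024; see also Banks et al., 2023). This also provides inverses and spectral projectors. A real orthonormal basis is obtained by applying a projector to a random real matrix and orthonormalizing.

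We choose each threshold after approximating the eigenvalues, at relative distance $\Omega(1/n)$ from all of them. For a given curve, the output results from $L^{O(1)}$ successive matrix operations. All operands and inverses have norm at most $2^{L^{O(1)}}$; in particular, $\|R_{\zeta,j}\|\le2\tau^{-3-4j}$ by Cauchy's estimate. Each operation thus amplifies errors by at most $2^{L^{O(1)}}$. Hence $L^{O(1)}$ bits determine all dimensions exactly, and give the $T_{I,j}$ and an orthonormal basis of $V_I$ within any prescribed power of $\delta$.

Each randomized step can be checked and repeated. Allowing $O(L)$ repetitions makes their total failure probability at most $\delta$. □

## 5. Solution Method for RCM

Put $K=L^r$, where $r$ is a fixed integer with $r\ge\max\{17/(\omega-2),\,21/\beta\}$. It suffices to achieve error $O(\epsilon)$. We raise $a_\pm$ to at least $\epsilon^2$ and minimize

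$$F(w)=\sqrt{w^\top A_+w+\epsilon^2}+\sqrt{w^\top A_-w+\epsilon^2}-c^\top w \tag{11}$$

on the unit sphere. These changes alter $-g$ by $O(\epsilon)$.

Every instance below arises from (11) by $O(\log d)$ restrictions to subspaces and perturbations of size $O(\delta)$, including rounding to $O(L)$ bits. Hence we always have $-\epsilon^2/2\preceq A_\pm\preceq2$, and base matrices have norm at most 2. In particular, $F$ is smooth near the sphere and is $O(1/\epsilon)$-Lipschitz in $w$, $c$ and $A_\pm$.

### 5.1. Reduction to Subspaces

The vectors added to $V_I$ depend on the query. We therefore need a class of instances that absorbs them while keeping the base pair fixed. An *instance of width $k$* over a base pair $\Sigma_\pm$ of order $n$ is a problem (11) on $\mathbb R^n\times\mathbb R^e$, with $e\le k$ and

$$A_\pm=a_\pm(\Sigma_\pm\oplus0)+UM_\pm U^\top,$$

where $U$ has at most $k$ columns. We will maintain $\|U\|^2=O(L)$ and $\|M_\pm\|=O(1)$.

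**Lemma 5.1.** *Suppose that Theorem 4.1 has been applied to $\Sigma_\pm$, and let $Q_I$ be an orthonormal basis of $V_I$. Let an instance of width $k$ be given, with $n\ge KL^6k$. In time $\widetilde O(n^2k^{\omega-2})$ one can compute, for every $I$, its restriction to a subspace of dimension at most $n/K+L^5k$, such that:*

1. *the restriction has width $L^5k$ over the base pair $Q_I^\top\Sigma_\pm Q_I$;*
2. *the least of the restricted minima exceeds the original minimum by $O(\delta/\epsilon)$.*

*Proof.* Let $C$ consist of the first $n$ rows of $(c,U)$. Let $Y_I$ be the left singular subspace of

$$(1-Q_IQ_I^\top)\,[\,T_{I,1}C,\ T_{I,2}C,\ \dots]$$

above a threshold in $[\tau,2\tau]$. Then $Y_I\perp V_I$ and $\dim Y_I=O(L^4k)$. We restrict to $(V_I\oplus Y_I)\times\mathbb R^e$, using an orthonormal basis that begins with $Q_I$.

In this basis, the restriction of $\Sigma_\pm\oplus0$ differs from $Q_I^\top\Sigma_\pm Q_I\oplus0$ only in its last $e'=\dim Y_I+e$ rows and columns. To represent both differences, append to the restricted $U$ the $e'$ last coordinate vectors and the columns of the two off-diagonal blocks. The new width is at most $k+3e'\le L^5k$. The quantity $\|U\|^2$ grows by $O(1)$, and each $M_\pm$ gains a diagonal block of norm $O(1)$. This proves the first claim.

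The computation consists of $L^{O(1)}$ products of an $n\times n$ matrix with a matrix of $kL^{O(1)}$ columns, together with cheaper operations. Cutting into $k\times k$ blocks gives time $\widetilde O(n^2k^{\omega-2})$. The singular subspace is obtained from a Gram matrix of order $O(L^4k)$. Precision is handled as in Section 4.4.

For the second claim, replace $\Sigma_\pm$ by $\Sigma_\pm+E$, in the analysis only. This changes $F$ by $O(\delta/\epsilon)$. Let $w=(w_1,w_2)$ minimize the perturbed problem, and put

$$\alpha_\pm=(w^\top A_\pm w+\epsilon^2)^{-1/2}\in[1/2,\,2/\epsilon],\qquad A=\alpha_+A_++\alpha_-A_-.$$

The first-order condition is $(A-\mu_0)w=c$ for some $\mu_0$. Since $\nabla^2F(w)\preceq A$, the second-order condition shows that $A-\mu_0$ is positive semidefinite on $w^\perp$. Thus $A-\mu_0$ has at most one negative eigenvalue, and so does its leading $n\times n$ block.

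Let $b=\alpha_+a_++\alpha_-a_-\ge\epsilon^2$, $t=\alpha_-a_-/b$ and $\mu=\mu_0/b$. The leading block is $b(S(t)-\mu)$ plus a matrix of rank at most $k$. Therefore

$$\mu\le\lambda_{k+2}(t)\le\lambda_q(t).$$

The first $n$ rows of the first-order condition read

$$(S(t)-\mu)w_1=Cy,\qquad y=\frac1b\begin{pmatrix}1\\-(\alpha_+M_++\alpha_-M_-)U^\top w\end{pmatrix}.$$

Both $\|y\|$ and $\|Cy\|$ are at most $1/\delta$. Choose $I\ni t$. Every unit vector $x\perp V_I\oplus Y_I$ has $\|x^\top T_{I,j}C\|\le2\tau$, so (4) gives

$$|x^\top w_1|\le\delta^2(1+1/\delta)+2L^2\tau/\delta\le2\delta.$$

Hence $w$ is within $2\delta$ of the subspace belonging to $I$. Projecting and normalizing it changes $F$ by $O(\delta/\epsilon)$. □

Notice that the base pairs in the first claim do not depend on the query. They can all be processed in advance.

### 5.2. Instances at the Leaves

We use Theorem 1.3 of Bienstock (2016), with the feasibility algorithm of Barvinok (1993) or Grigoriev and Pasechnik (2005) as its subroutine. Consider a feasible quadratic minimization problem with a fixed number of quadratic inequalities, one of which is strictly convex. The theorem gives a point that violates each constraint by at most $\delta$ and whose value is at most the optimum plus $\delta$. The time is polynomial in the input size and $\log(1/\delta)$.

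Problem (11) has this form. We minimize $u_++u_--c^\top w$ subject to

$$w^\top A_\pm w+\epsilon^2\le u_\pm^2,\quad u_\pm\ge0,\quad1\le\|w\|^2\le1,\quad\|w\|^2+u_+^2+u_-^2\le6.$$

After $w$ is normalized, the error is $O(\delta/\epsilon)$. So instances of dimension $L^{O(1)}$ take time $L^{O(1)}$.

**Lemma 5.2.** *An instance of (11) of dimension $n\le d$ can be solved without preprocessing, with error $O(L\delta/\epsilon)$, in time $\widetilde O(n^\omega)$.*

*Proof.* If $n<KL^6$, use the method just described. Otherwise, regard the instance as having width 1 over the base pair $A_\pm$. Apply Theorem 4.1 and Lemma 5.1, solve the restrictions recursively, and keep the best solution. Their dimensions are at most $n/K+L^5\le2n/K$, so the time satisfies

$$\mathrm{Time}(n)\le K^2L^{16}\,\mathrm{Time}(2n/K)+\widetilde O(n^\omega).$$

Our choice of $K$ gives $K^2L^{16}(2/K)^\omega\le1/2$, which proves the time bound. Each of the $O(\log n)$ levels adds $O(\delta/\epsilon)$ to the error. □

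### 5.3. Two-stage Global Algorithm

**Algorithm 5.3.**

**Step 1 (preprocessing):** Place $\Sigma_\pm$ at the root of a tree. At every node of order $n\ge KL^6$, apply Theorem 4.1 and store its output. For each interval $I$, create a child holding $Q_I^\top\Sigma_\pm Q_I$.

**Step 2 (query):** Start at the root with the query, as an instance of width $k$. At a node of depth $j$ and order $n$, put $k_j=L^{5j}k$. If $n\ge KL^6k_j$, apply Lemma 5.1 and pass the restrictions to the children. Otherwise, solve the instance by Lemma 5.2.

**Step 3 (output):** At each expanded node, take the child with the least returned value and map its vector back. Output the vector at the root and the negative of its value.

*Proof of Theorem 2.1.* At depth $j$ there are at most $(K^2L^{16})^j$ nodes, each of order at most $d/K^j$. Step 1 therefore takes time

$$\sum_j(K^2L^{16})^j\,\widetilde O\big((d/K^j)^\omega\big)=\widetilde O(d^\omega).$$

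Every node visited in Step 2 has $k_j\le d/K^j$. This holds at the root, and at other nodes it follows from the test made at the parent. In particular, $K^j\le d$.

An expanded node costs $\widetilde O((d/K^j)^2k_j^{\omega-2})$ by Lemma 5.1. At any other visited node, the instance has dimension $\widetilde O(k_j)$. By Lemma 5.2 it costs $\widetilde O(k_j^\omega)$, which is within the same bound. Up to polylogarithmic factors, the cost of depth $j$ is thus

$$(K^2L^{16})^j\,\frac{d^2}{K^{2j}}\,(L^{5j}k)^{\omega-2}\le L^{21j}d^2k^{\omega-2}\le d^{2+\beta}k^{\omega-2},$$

because $L^{21j}\le K^{\beta j}\le d^\beta$. There are $O(\log d)$ depths, and Step 3 costs no more than Step 2.

The error for (11) is $O(L\delta/\epsilon)\le\epsilon$, so the error for (2) is $O(\epsilon)$. Preprocessing and each query make $(dL)^{O(1)}$ randomized calls, each failing with probability at most $2\delta$. For large $C_0$, the sum is at most $\epsilon$. Finally, the property in Theorem 4.1 holds for all $t$, $\mu$ and $w$ at once, so one successful preprocessing serves every query. Rescaling $\epsilon$ by a constant completes the proof. □

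## 6. Conclusions

For two ellipsoidal uncertainty sets, the non-convex case of RCM can be solved globally in nearly quadratic time once the covariances have been preprocessed in matrix multiplication time. Under the OMv conjecture, the convex case admits no smaller query exponent.

The result is asymptotic. The powers of the logarithm are large, and we make no claim of practical speed. It would be useful to find a deterministic construction with small overhead, and to extend Theorem 4.1 to pencils with several parameters, which would cover sums of more than two ellipsoids.
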